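# On the Optimal Stability of Multi-Branch Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-branch networks are stabilized by weighting the branches, rescaling the initialization, or inserting normalization layers. We ask how much stability the best such choice can give. When the log-gains of the branches are jointly Gaussian, with any covariance, we determine the answer up to absolute constants in terms of one number, the capacity of the covariance. The underlying theorem gives the order of the largest density of a Gaussian maximum with arbitrary offsets. It also determines the maximal Gaussian surface area of convex sets with any prescribed set of normals, and so contains the theorems of Ball and Nazarov, up to constants. Our upper bound holds at finite width for the forward and backward process of ReLU networks on every acyclic graph, and for the backward process of normalized networks. For $C$ branches of depth $b$ and width $m$, stability requires $m\log(C+1)\gtrsim b$, whichever of these remedies is used.

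## 1 Introduction

Inception, ResNeXt and the Transformer all combine the outputs of parallel branches. Anonymous (2020) studied how this combination affects signals and gradients at initialization. They proposed the STAM aggregation, which multiplies each of $C$ branches by $1/\sqrt C$. For independent ReLU branches of depth $b$ and width $m\gtrsim b\log(bC)$, they showed that the output norm concentrates. They also compared STAM with rescaled initialization and with normalization.

This gives a sufficient condition for one design. A designer also needs to know when *no* design works. Moment calculations cannot decide this. A signal may be far below its mean with high probability and still stay near some other fixed value, in which case one rescaling repairs it. A converse must therefore bound the probability of every window $[\tau,2\tau]$, for all weights at once, and for branches that are correlated because they share layers.

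We prove such a bound and show that it has the right order. Our contributions are the following.

- For every Gaussian vector, we determine up to absolute constants the best concentration attainable by a weighted sum of its exponentials, and by a maximum with offsets (Theorem 1).
- We prove the upper bound for finite-width networks on any acyclic graph, including the gradients of normalized networks (Theorem 2). It is sharp for ReLU tree architectures (Theorem 3).
- We determine the maximal Gaussian surface area for every set of normals (Theorem 4). For a maximum of $C$ convex branches of width $m$, it has order $(m\log 2C)^{1/4}+\sqrt{\log 2C}$.

### 1.1 Related Work

Hanin & Nica (2020) showed that the gain of a deep ReLU chain is asymptotically log-normal. Littwin et al. (2020) used variance estimates to trade width against the number of branches. Yang et al. (2019) showed that batch normalization makes gradients explode with depth. These works analyze given scalings, whereas we bound all scalings.

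Ball (1993) proved that convex sets in $\mathbb R^p$ have Gaussian surface area $O(p^{1/4})$, and Nazarov (2003) proved that this order is attained. Nazarov also obtained $O(\sqrt{\log C})$ for $C$ facets (see Klivans et al., 2008). Chernozhukov et al. (2015) bound the density of a Gaussian maximum through its expectation, and Deng & Zhang (2020) through the individual variances. Ding et al. (2015) show that a highly concentrated maximum forces many nearly orthogonal coordinates. To our knowledge, no earlier bound for arbitrary offsets has the right order for every covariance.

The energy defining our capacity is the classical second moment from Gaussian detection (Ingster & Suslina, 2003), multiplicative chaos (see Shamov, 2016) and directed polymers (see Cosco et al., 2021). There it gives a sufficient condition for a partition function to be comparable to its mean.

Our proofs borrow four ideas. Charging facets to disjoint outer regions, and building extremal examples at random, are due to Nazarov. Random shifts are a standard tool for fluctuation lower bounds (Chatterjee, 2019). Cells of prescribed mass come from semi-discrete transport (Aurenhammer et al., 1998), here with a logarithmic cost as in Oliker (2007).

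## 2 Model Description and Notations

**Capacity.** Let $\Sigma$ be a $C\times C$ positive semidefinite matrix with positive diagonal. Put

$$\mathcal E(\beta)=\min_{\nu}\sum_{j,k\in[C]}\nu_j\nu_k\,e^{\beta\Sigma_{jk}},\tag{1}$$

where $\nu$ ranges over probability vectors. This is a convex quadratic program. Expanding the exponential shows that $\mathcal E$ increases continuously and strictly from $1$ to $\infty$. The *capacity* $\lambda=\lambda(\Sigma)>0$ is defined by

$$\mathcal E(\lambda^2)=2.\tag{2}$$

For example, $\Sigma=\sigma^2 I$ gives $\lambda=\sqrt{\log(C+1)}/\sigma$.

**Architectures.** An architecture is a finite acyclic graph with input node $0$, output node $o$ of dimension $d$, and hidden nodes $v$ of width $m_v$. Every node lies on an input–output path, and every such path contains a hidden node. For $x\in\mathbb R^p$ with $p\ge2$,

$$z_v=\sum_{u\to v}\alpha_{uv}W_{uv}h_u,\qquad h_v=\Psi_v(z_v),\qquad \mathcal N(x)=z_o/\sqrt d.\tag{3}$$

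The entries of the $W_{uv}$ are independent standard Gaussians. The constants $\alpha_{uv}$ are arbitrary, so they represent both aggregation weights and initialization scales. We consider two kinds of network.

- In a *plain* network, $h_0=x$ and $\Psi_v(z)=\sqrt{2/m_v}\,\mathrm{ReLU}(z)$.
- In a *normalized* network, $h_0=x/\|x\|$. Each $\Psi_v$ is invariant under positive scaling, takes values of norm $0$ or $1$, and is $C^1$ on an open set of full measure. An example is ReLU followed by RMS or layer normalization.

A node with $z_v=0$ passes on zero signal and zero derivative.

The branches are the input–output paths $\gamma$. We write $v\in\gamma$ for hidden nodes only. The capacity of an architecture is that of its overlap matrix

$$\Sigma_{\gamma\gamma'}=\sum_{v\in\gamma\cap\gamma'}\frac1{m_v}.\tag{4}$$

Fix a unit input $x$ and a unit error signal $e\in\mathbb R^d$, and let $J$ be the Jacobian of $\mathcal N$ at $x$. The *forward norm* is $\|\mathcal N(x)\|$ and the *backward norm* is $\|J^Te\|$. The letters $c,\kappa$ and the symbols $O,\asymp,\gtrsim$ involve only absolute constants.

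## 3 Optimal Stability of Multi-branch Networks

### 3.1 Branches with Gaussian log-gains

Let $X\sim N(0,\Sigma)$, and read $e^{X_k}$ as the squared gain of branch $k$. This model is motivated by the log-normal limit of deep branches, and it is exact for attention logits (Section 4). Define

$$Q(\Sigma)=\sup_{\alpha}\ \mathbb P\Big(1\le \sum_k\alpha_k^2e^{X_k}\le4\Big),\qquad D(\Sigma)=\sup_{h}\ \Big\|\text{density of }\max_k\,(X_k+h_k)\Big\|_\infty .$$

Offsets $h_k=-\infty$, which remove branches, are allowed as long as one branch remains. Since $\alpha$ can be rescaled, the location of the window $[1,4]$ is immaterial.

**Theorem 1.** *For every $\Sigma$, with capacity $\lambda$,*

$$\frac{\lambda}{8}\le D(\Sigma)\le125\,\lambda,\qquad\quad \frac{\min\{1,\lambda\}}{9}\le Q(\Sigma)\le500\,\lambda.\tag{5}$$

*Proof.* We move mass across the facets of a sublevel set of the maximum, and sort that mass into disjoint convex cells, one for each facet. Log-concavity inside the cells then bounds the total facet area. The full proof is in Appendices A.1–A.3. $\square$

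**Remark 1.** Comparing the sum with its mean does not decide this question. Take $\Sigma=(4\log C)I$ and $Z=\sum_k\alpha_k^2e^{X_k}$. Subadditivity gives $\mathbb E(Z/\mathbb EZ)^{3/4}\le C^{-1/8}$, so the signal vanishes under every aggregation with $\mathbb EZ=1$. Yet $\lambda\ge1/2$, and therefore $Q\ge1/18$.

### 3.2 Forward and backward process

The upper bound needs no Gaussian approximation.

**Theorem 2.** *Consider any architecture, with capacity $\lambda$. For all weights $\alpha$ and all $\tau>0$, the plain network satisfies*

$$\mathbb P\big(\tau\le\|\mathcal N(x)\|\le2\tau\big)\le500\lambda,\qquad \mathbb P\big(\tau\le\|J^Te\|\le2\tau\big)\le500\lambda.\tag{6}$$

*The second inequality also holds for every normalized network.*

*Proof.* After conditioning, each squared norm is a positive combination of products of chi-square variables, whose logarithms have a log-concave law. See Appendix A.4. $\square$

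We match this bound on two classes. In a *tree* architecture, each hidden node has one incoming edge. A *nested* architecture is built from single edges by series and parallel composition. To a nested architecture we attach a number $R$ and weights as follows.

- A single edge has $R=0$ and weight $1$.
- Two blocks joined in series at a node of width $m$ have $1+R=(1+R_1)(1+5/m)(1+R_2)$.
- Parallel blocks have $1/R=\sum_k1/R_k$, and the last edges of block $k$ are multiplied by $\sqrt{R/R_k}$. If some $R_k=0$, one such block receives all the weight.

For identical parallel branches, this rule is STAM.

**Theorem 3.** *Plain networks satisfy the following.*

*(a) Consider a tree architecture with $\sum_{v\in\gamma}2^{-m_v}\le1$ for every path. The supremum over $\alpha$ of either probability in (6) is $\asymp\min\{1,\lambda\}$.*

*(b) Consider a nested architecture with the weights above. The squared forward and backward norms are distributed as $Z\chi^2_d/d$ and $Z\chi^2_p/d$, with independent factors, $\mathbb EZ=1$ and $\operatorname{Var}Z=R$. If $\lambda^2\ge5$, then $R\le5/\lambda^2$.*

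*Proof.* Part (a) uses random heavy-tailed weights, and part (b) is a second-moment calculation. See Appendix A.5. $\square$

### 3.3 What the usual remedies can achieve

The model of Anonymous (2020) has $C$ disjoint chains, each with $b-1$ hidden layers of width $m$. Its capacity is

$$\lambda=\sqrt{m\log(C+1)/(b-1)}.$$

If $m\log(C+1)/b\to\infty$, then STAM gives $\operatorname{Var}Z\to0$. If this ratio tends to zero, no weights and no initialization scales keep either norm within a constant factor of a fixed value with probability bounded away from zero. Branches can thus replace width, at a logarithmic rate.

Normalization fixes the hidden forward norms by construction, but its effect on gradients is limited. Suppose that some normalized network on a nested architecture keeps its backward norm in a window $[\tau,2\tau]$ with probability $1/2$. Theorem 2 gives $\lambda\ge10^{-3}$. Multiplying all widths by $s$ multiplies $\lambda^2$ by $s$. By Theorem 3(b), a constant-factor widening then makes the plain network stable as well.

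## 4 Max Aggregation and Attention Heads

The *Gaussian surface area* of a closed set $\Omega\subset\mathbb R^p$ is

$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\,\mathbb P\big(0<\operatorname{dist}(G,\Omega)\le\epsilon\big),\qquad G\sim N(0,I).$$

For a decision region, it measures how many inputs a small perturbation can reclassify.

Let $T$ be a nonempty set of unit vectors. Let $\Gamma(T)$ be the supremum of the Gaussian surface area over all intersections of closed half-spaces with outer normals in $T$. Let $\lambda(T)$ be the supremum of the capacities of the Gram matrices of finite subsets of $T$.

**Theorem 4.** *For every $T$, we have $\lambda(T)/8\le\Gamma(T)\le125\,\lambda(T)$. In particular, suppose that $\Omega$ is the intersection of $C$ closed convex sets, each depending on at most $m$ linear features of the input. Then its Gaussian surface area is*

$$O\big((m\log 2C)^{1/4}+\sqrt{\log 2C}\big),\tag{7}$$

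*and this order is attained whenever $p\ge mC$.*

*Proof.* For unit normals, the density in Theorem 1 is the surface area of a polyhedron. See Appendix B.1. $\square$

The case $C=1$ of (7) is Ball's bound, and the case $m=1$ is Nazarov's. In between, Ball's theorem gives $O((mC)^{1/4})$, which is polynomial in the number of branches. Bound (7) applies to $\{x:\max_k\mathcal B^k(x)\le0\}$ for any convex branches $\mathcal B^k$ that read the input through a first layer of width $m$, trained or not.

Next consider an attention head of dimension $d_k$. At Gaussian initialization the query is Gaussian and independent of the keys. Given the keys, the logits therefore follow the model of Section 3.1 exactly.

**Proposition 1.** *Let $q\sim N(0,I_{d_k})$, and let $n\ge4$ keys $x_j$ have norm $\sigma$. Put*

$$\Lambda=\sigma^{-1}\min\{\sqrt{\log n},\,d_k^{1/4}\}.$$

*For any biases $h_j$, the largest logit $\max_j(\langle q,x_j\rangle+h_j)$ has density $O(\Lambda)$. The softmax denominator lies in a given interval $[\tau,4\tau]$ with probability $O(\min\{1,\Lambda\})$. Each order is attained by some keys and biases.*

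*Proof.* We compute the largest capacity of such a set of keys in Appendix B.2. $\square$

Longer sequences thus stop improving the attainable concentration once $\log^2n$ exceeds the head dimension.

## 5 Conclusion

One capacity determines how concentrated a sum or a maximum of Gaussian branches can be made. It also limits what weights, scales and per-sample normalization can do in finite-width networks. Our results on signal propagation concern initialization, and they do not cover batch normalization or identity skip connections. On general graphs we prove only the upper bound, since edge weights cannot realize all path weights. We have not optimized the constants.

## A Proofs in Section 3

We use two classical facts.

- **Prékopa's theorem** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Hall's theorem for measures.** Let $\mu$ be non-atomic. Suppose finitely many sets $H_k$ and numbers $t_k\ge0$ satisfy $\mu(\bigcup_{k\in S}H_k)\ge\sum_{k\in S}t_k$ for all $S$. Then there are disjoint $E_k\subset H_k$ with $\mu(E_k)=t_k$. This is max-flow min-cut applied to the finite partition generated by the $H_k$.

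### A.1 A density bound for log-concave measures

**Lemma 1.** *Let $G\sim\mu$ have a positive log-concave density $f$ on $\mathbb R^n$. Let $x_1,\dots,x_C$ be nonzero vectors, and let $\lambda>0$. Suppose that a finitely supported random vector $Y$, independent of $G$, satisfies:*

*(i) the law of $G+Y$ has a density $L$ with respect to $\mu$, and $\int L^2d\mu\le2$;*

*(ii) $\mathbb E\,e^{\lambda\langle x_k,Y\rangle}\ge2$ for every $k$.*

*Then for all offsets $h_k$, the variable $\max_k(\langle x_k,G\rangle+h_k)$ has a density bounded by $125\lambda$.*

*Proof.* Put $\ell_k(z)=\langle x_k,z\rangle+h_k$, and discard repeated functions. Ties then have measure zero, so the maximum has density $\sum_ka_k(t)$, where

$$a_k(t)=\frac1{\|x_k\|}\int_{\{\ell_k=t,\ \ell_j\le t\ \forall j\}}f\,d\mathcal H^{n-1}.$$

For a nonempty index set $S$, let $F_S(t)=\mu(\max_{k\in S}\ell_k\le t)$. Almost every level $t$ has two properties:

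- The hyperplanes $\{\ell_k=t\}$ are distinct, because two of them can coincide for at most one $t$.
- Every $F_S$ is differentiable at $t$, with $F_S'(t)\ge\sum_{k\in S}a_k(t)$, because removing constraints enlarges the remaining facets.

Fix such a level, and shift the offsets so that it is $0$. Write $a_k=a_k(0)$ and $\Gamma=\sum_ka_k$. We must show $\Gamma\le125\lambda$, so we may assume $\Gamma\ge5\lambda$. From now on we use only indices with $a_k>0$, and put $\pi_k=a_k/\Gamma$.

**Step 1: assign mass to each facet.** By Prékopa's theorem, $F_S$ is log-concave. Since $F_S\ge0$ and $F_S'(0)>0$, we have $0<F_S(0)\le1$. The tangent inequality for $\log F_S$ gives

$$F_S(-1/\Gamma)\le F_S(0)\exp\Big(-\frac{F_S'(0)}{\Gamma F_S(0)}\Big)\le e^{-\pi(S)}\le1-\frac{\pi(S)}2.$$

Hall's theorem now provides disjoint sets $E_k\subset\{\ell_k>-1/\Gamma\}$ with $\mu(E_k)=\pi_k/2$. Draw an index $I\sim\pi$, and then $G'\sim\mu(\cdot\mid E_I)$.

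**Step 2: move this mass across its facet.** Put $r_k(y)=\lambda\langle x_k,y\rangle$ and $r_*=\log(3/2)>2/5$. By (ii),

$$\mathbb E\big[e^{r_k(Y)}\mathbf 1\{r_k(Y)\ge r_*\}\big]\ge1/2.$$

Given $I=k$, draw $Y'$ independently of $G'$, from the law of $Y$ reweighted by $e^{r_k}\mathbf 1\{r_k\ge r_*\}$. The joint law then satisfies

$$\mathbb P(I=k,\ G'\in dg,\ Y'=y)\le4\,e^{r_k(y)}\,\mathbf 1_{E_k}(g)\,\mu(dg)\,\mathbb P(Y=y).\tag{8}$$

Set $V=G'+Y'$ and $r=r_I(Y')$. The law of $V$ is absolutely continuous. Since $r>2/5$ and $\Gamma\ge5\lambda$,

$$\ell_I(V)>\frac r\lambda-\frac1\Gamma\ge\frac r{2\lambda}>\frac1{5\lambda}.\tag{9}$$

We claim that every function $U\ge0$ with $\mu(U>u)\le e^{-u}$ for all $u\ge0$ satisfies

$$\mathbb E\,\frac{U(V)}{\ell_I(V)}\le122\lambda.\tag{10}$$

The event $U(V)\le4r$ contributes at most $4$ to $\mathbb E[U(V)/r]$. On its complement, $e^r\le e^{U(V)/4}$ and $1/r\le5/2$. By (8) and the disjointness of the $E_k$, the complement contributes at most

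$$10\int Ue^{U/4}L\,d\mu\le10\sqrt2\,\Big(\int_0^\infty u^2e^{u/2}e^{-u}\,du\Big)^{1/2}=40\sqrt2<57.$$

Here we used Cauchy–Schwarz, (i), and the tail bound on $U$. Thus $\mathbb E[U(V)/r]\le61$, and (9) gives (10).

**Step 3: sort the moved mass into convex cells.** For a real vector $\theta$, define

$$\Omega_k=\{z:\ \ell_k(z)\ge0,\ \ e^{\theta_k}\ell_k(z)\ge e^{\theta_j}\ell_j(z)\ \text{for all }j\}.$$

These cells are convex. They overlap only in null sets, because no two $\ell_k$ are proportional. For every $\theta$, the cell $\Omega_k$ contains the whole facet $\{\ell_k=0,\ \ell_j\le0\ \forall j\}$.

By (9), $V$ almost surely lies in exactly one cell. Call its index $I'$, and put $q_k=\mathbb P(I'=k)$. We choose $\theta$ so that $q$ is close to $\pi$. Let

$$\Xi(\theta)=\mathbb E\log\max_k\big(e^{\theta_k}\ell_k(V)\big)-\sum_k\pi_k\theta_k.$$

This is finite, by (9) and because $V$ has a finite mean. It is bounded below by $\mathbb E\log\ell_I(V)$. By dominated convergence it is differentiable, with gradient $q-\pi$.

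For $\eta>0$, let $\theta$ minimize $\Xi(\theta)+\eta\|\theta\|^2$. Then

$$\pi-q=2\eta\theta,\qquad \eta\|\theta\|^2\le\Xi(0)-\inf\Xi .$$

Hence $q\to\pi$ as $\eta\to0$. By the definition of $I'$, we have $\theta_{I'}+\log\ell_{I'}(V)\ge\theta_I+\log\ell_I(V)$. Taking expectations gives

$$\mathbb E\log\ell_{I'}(V)-\mathbb E\log\ell_I(V)\ge\langle\pi-q,\theta\rangle\ge0.\tag{11}$$

**Step 4: use log-concavity in each cell.** Take $\eta$ so small that all $q_k>0$. Then $b_k:=\mu(\Omega_k)>0$, and $\sum_kb_k\le1$. The section function

$$s_k(u)=\frac1{\|x_k\|}\int_{\Omega_k\cap\{\ell_k=u\}}f\,d\mathcal H^{n-1},\qquad u\ge0,$$

is log-concave by Prékopa's theorem. It has integral $b_k$, and $s_k(0)\ge a_k$ because the cell contains the facet.

Log-concavity gives $s_k(0)s_k(u+v)\le s_k(u)s_k(v)$ for $u,v\ge0$. Integrating over $v$ yields $a_k\int_u^\infty s_k\le b_ks_k(u)$. Solving this differential inequality, we get

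$$\mu\big(\Omega_k\cap\{\ell_k>u\}\big)\le b_k\,e^{-ua_k/b_k}.$$

Define $U=(a_k/b_k)\ell_k$ on $\Omega_k$, and $U=0$ outside the cells. Then $\mu(U>u)\le e^{-u}$, so (10) applies. By Jensen's inequality and (11),

$$\log(122\lambda)\ge\mathbb E\log\frac{U(V)}{\ell_I(V)}\ge\mathbb E\log\frac{U(V)}{\ell_{I'}(V)}=\sum_kq_k\log\frac{a_k}{b_k}.$$

The right side equals

$$\log\Gamma+\sum_kq_k\log\frac{\pi_k}{q_k}+\sum_kq_k\log\frac{q_k}{b_k}.$$

The first sum tends to $0$ as $\eta\to0$. The second is nonnegative, because $\sum_kb_k\le1=\sum_kq_k$. Therefore $\Gamma\le122\lambda$. $\square$

### A.2 From maxima to sums

**Lemma 2.** *(a) Under the hypotheses of Lemma 1, any $c_k\ge0$ satisfy*

$$\mathbb P\Big(1\le\sum_kc_ke^{\langle x_k,G\rangle}\le4\Big)\le500\lambda.$$

*(b) Let $\zeta_k\ge0$ be random variables, $0<\theta\le1$ and $w_k\ge0$. Suppose that $L=\sum_kw_k\zeta_k^\theta$ has $\mathbb EL=1$ and $\mathbb EL^2\le A$. Then*

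$$\sup_\alpha\mathbb P\Big(1\le\sum_k\alpha_k^2\zeta_k\le4\Big)\ge\frac{\theta e^{-A}}{1.2}.$$

*Proof.* (a) Call the sum $Z$. Drop the terms with $c_k=0$; if none remain, the claim is trivial. Take offsets $h_k=\log(c_k/\omega_k)$, where the $\omega_k$ are independent standard exponentials. The maximum then has distribution function $t\mapsto\mathbb E\exp(-e^{-t}Z)$.

Lemma 1, applied conditionally on $\omega$, shows that this function is $125\lambda$-Lipschitz. Differentiating at $t=\log2$ gives $\mathbb E[(Z/2)e^{-Z/2}]\le125\lambda$. The integrand exceeds $1/4$ when $1\le Z\le4$.

(b) Jensen's inequality under the probability measure $L\,d\mathbb P$ gives

$$\mathbb E[Le^{-L}]\ge\exp(-\mathbb EL^2).\tag{12}$$

Let $S_k$ be independent positive stable variables with $\mathbb Ee^{-sS_k}=e^{-s^\theta}$, so that $S_k=1$ when $\theta=1$. Take $\alpha_k^2=w_k^{1/\theta}S_k$ and $Z=\sum_k\alpha_k^2\zeta_k$. Then $\mathbb Ee^{-sZ}=\mathbb Ee^{-s^\theta L}$. Differentiating at $s=1$ and using (12) gives $\mathbb E[Ze^{-Z}]\ge\theta e^{-A}$.

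Let $Q$ denote the supremum in the statement. Conditioning on the $S_k$ and rescaling shows that $\mathbb P(4^j\le Z\le4^{j+1})\le Q$ for every integer $j$. Hence

$$\mathbb E[Ze^{-Z}]\le Q\sum_{j\in\mathbb Z}\ \max_{4^j\le z\le4^{j+1}}ze^{-z}\le1.2\,Q.\qquad\square$$

### A.3 Proof of Theorem 1

Let $\nu$ minimize (1) at $\beta=\lambda^2$. Moving $\nu$ toward the point mass at $k$ cannot lower the energy, so

$$\sum_j\nu_je^{\lambda^2\Sigma_{jk}}\ge2\quad\text{for every }k.\tag{13}$$

Write $X_k=\langle x_k,G\rangle$ with $G$ standard Gaussian. Let $Y$ equal $\lambda x_j$ with probability $\nu_j$. The likelihood ratio of $G+Y$ is

$$L=\sum_jw_je^{\lambda X_j},\qquad w_j=\nu_je^{-\lambda^2\Sigma_{jj}/2}.$$

We have $\mathbb EL^2=\mathcal E(\lambda^2)=2$, which is hypothesis (i) of Lemma 1. Inequality (13) is hypothesis (ii). Lemmas 1 and 2(a) give both upper bounds.

For the lower bound on $D$, take $h_k=\lambda^{-1}\log(w_k/\omega_k)$ with independent standard exponentials $\omega_k$. The maximum has distribution function $\mathbb E\exp(-e^{-\lambda t}L)$. As an average over offsets, this function is $D$-Lipschitz. By (12), its derivative at $0$ is at least $\lambda e^{-2}\ge\lambda/8$.

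For the lower bound on $Q$, apply Lemma 2(b) with $\zeta_k=e^{X_k}$, $\theta=\min\{1,\lambda\}$ and $w_k=\nu_ke^{-\theta^2\Sigma_{kk}/2}$. Since $\theta\le\lambda$, we may take $A=2$. Finally, $1.2e^2<9$. $\square$

### A.4 Proof of Theorem 2

Expose the nodes in topological order. Let $H_v$ be the concatenation of the vectors $\alpha_{uv}h_u$ over $u\to v$. A dot denotes the derivative in a fixed unit input direction $a$.

**Plain network, forward.** Given the earlier nodes, $z_v=\|H_v\|g_v$ with a fresh standard Gaussian vector $g_v$. So $\|h_v\|^2=\xi_v\sum_u\alpha_{uv}^2\|h_u\|^2$, where the variables $\xi_v=(2/m_v)\|\mathrm{ReLU}(g_v)\|^2$ are independent. Unrolling the recursion gives

$$\|\mathcal N(x)\|^2\overset{\text{law}}=Z\chi^2_d/d,\qquad Z=\sum_\gamma\ \prod_{(u\to v)\text{ on }\gamma}\alpha_{uv}^2\ \prod_{v\in\gamma}\xi_v.\tag{14}$$

**Plain network, backward.** Given the earlier nodes, the pairs $(z_{v,i},\dot z_{v,i})$ are independent centered Gaussian vectors. If $H_v\ne0$, then symmetry under negation shows that $\mathbf 1\{z_{v,i}>0\}$ is a fair coin independent of $|\dot z_{v,i}|$. If $H_v=0$, then $\dot H_v=0$ as well. Hence $\|\dot h_v\|^2$ obeys the same recursion in law as $\|h_v\|^2$.

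Consequently, for every unit $a$, the variable $\langle J^Te,a\rangle$ is distributed as $\sqrt{Z/d}$ times an independent standard normal. The Cramér–Wold theorem gives $\|J^Te\|^2\overset{\text{law}}=Z\chi_p^2/d$.

**Normalized network, backward.** Here $Jx=0$, so take $a\perp x$. Each $\|h_u\|$ is locally constant, and therefore $\dot H_v\perp H_v$. We may thus write

$$z_v=\|H_v\|g'_v,\qquad \dot z_v=\|\dot H_v\|g_v,$$

where all the $g_v$ and $g_v'$ are independent standard Gaussian vectors. The forward pass depends only on the $g'_v$. The recursion for $\|\dot h_v\|^2$ holds with $\xi_v=\|D\Psi_v(z_v)g_v\|^2$.

Define $Z$ by (14) with these $\xi_v$. Its law does not depend on $a$. Cramér–Wold on $x^\perp$ gives $\|J^Te\|^2\overset{\text{law}}=Z\chi^2_{p-1}/d$.

**Applying Lemma 2(a).** In all three cases, condition on the directions $g_v/\|g_v\|$, on the $g_v'$ if present, and on the final chi-square factor. The squared norm divided by $\tau^2$ becomes

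$$\sum_\gamma c_\gamma e^{\langle\mathbf 1_\gamma,G\rangle},\qquad c_\gamma\ge0,\quad G_v=\log\|g_v\|^2.$$

The $G_v$ remain independent. Their densities are proportional to $\exp(m_vs/2-e^s/2)$, which is positive and log-concave.

We may assume $\lambda\le1/4$, since otherwise (6) is trivial. Let $\nu$ minimize (1) at $\beta=\lambda^2$. Draw $\gamma'\sim\nu$, and put $Y_v=(\lambda/m_v)\mathbf 1\{v\in\gamma'\}$. Then $\lambda\langle\mathbf 1_\gamma,Y\rangle=\lambda^2\Sigma_{\gamma\gamma'}$, so (13) gives hypothesis (ii).

Shifting $\log\chi_m^2$ by $y\in[0,1/4]$ has likelihood ratio $e^{-my/2}\exp\big((1-e^{-y})\chi_m^2/2\big)$. This ratio has mean $1$ and second moment

$$\big(1-(e^y-1)^2\big)^{-m/2}\le e^{my^2}.$$

By independence across nodes,

$$\int L^2d\mu\le\sum_{\gamma,\gamma'}\nu_\gamma\nu_{\gamma'}\prod_{v\in\gamma\cap\gamma'}e^{\lambda^2/m_v}=2.$$

This is hypothesis (i). Lemma 2(a) proves (6) conditionally, and averaging completes the proof. $\square$

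### A.5 Proof of Theorem 3

For a plain node of width $m$, we have $\mathbb E\xi=1$, $\operatorname{Var}\xi=5/m$ and $\mathbb P(\xi=0)=2^{-m}$.

**(a)** We first show that, for $0<\theta\le1$,

$$\frac{\mathbb E\xi^{2\theta}}{(\mathbb E\xi^\theta)^2}\le\exp\big(\kappa\theta^2/m+\kappa2^{-m}\big).\tag{15}$$

If $\xi\ge1/4$, then $|\xi^\theta-1|\le4\theta|\xi-1|$. If $0<\xi<1/4$, then $|\xi^\theta-1|\le\theta|\log\xi|$. The second event has probability at most $e^{-cm}$ by Chernoff's bound. Bounding $\xi$ below by its first nonzero summand gives $\mathbb E[\log^4\xi;\,0<\xi<1]=O(\log^4 2m)$.

Cauchy–Schwarz now yields $\operatorname{Var}\xi^\theta\le\mathbb E(\xi^\theta-1)^2\le2^{-m}+O(\theta^2/m)$. Also, $\mathbb E\xi^\theta\ge\mathbb E\min\{\xi,1\}\ge c$ by the Paley–Zygmund inequality. This proves (15).

In a tree architecture, each path has its own last edge. Setting all other weights to $1$ gives $Z=\sum_\gamma\alpha_\gamma^2\zeta_\gamma$, where $\zeta_\gamma=\prod_{v\in\gamma}\xi_v$ and the $\alpha_\gamma$ are free.

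Take $\theta=\min\{1,\lambda/\sqrt\kappa\}$ and $w_\gamma=\nu_\gamma/\mathbb E\zeta_\gamma^\theta$, with $\nu$ as in A.4. By (15) and the hypothesis on the widths, Lemma 2(b) applies with $A=2e^\kappa$. So some weights give $\mathbb P(1\le Z\le4)\ge c\min\{1,\lambda\}$.

A chi-square variable divided by its mean lies in $[1/4,4]$ with probability at least $c$. The product of the two factors then lies in $[1/4,16]$, which is a union of three windows of ratio $4$. Rescaling the most likely window gives the lower bound. Theorem 2 gives the upper bound.

**(b)** By (14), series composition gives $Z=Z_1\xi Z_2$. Parallel composition gives $Z=\sum_kt_kZ_k$, where the squared multipliers $t_k$ satisfy $\sum_kt_k=1$ and $t_kR_k=R$. The terms are independent, so induction gives $\mathbb EZ=1$ and $\operatorname{Var}Z=R$.

Let $\rho_\gamma$ be the product of the squared weights along $\gamma$. Since $\mathbb EZ=1$, this is a probability vector. Define the positive semidefinite matrix

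$$B_{\gamma\gamma'}=\mathbb E\zeta_\gamma\zeta_{\gamma'}=\prod_{v\in\gamma\cap\gamma'}(1+5/m_v).$$

We claim that $(B\rho)_\gamma=1+R$ for every path. In series, this quantity factorizes. In parallel, it equals $1+t_kR_k$ for a path in block $k$. The claim follows by induction.

Thus $\rho$ satisfies the first-order condition for minimizing the convex form $\nu^TB\nu$ over probability vectors. For $\lambda^2\ge5$, Jensen's inequality then gives

$$1+R=\min_\nu\nu^TB\nu\le\mathcal E(5)\le2^{5/\lambda^2}\le1+5/\lambda^2.\qquad\square$$

## B Proofs in Section 4

### B.1 Proof of Theorem 4

**General normals.** An intersection of closed half-spaces equals the intersection of a countable subfamily. So $\Omega=\{M\le0\}$, where $M$ is an increasing limit of finite maxima $M_j$ of affine functions with gradients in $T$.

If $0<\operatorname{dist}(z,\Omega)\le\epsilon$, then $0<M_j(z)\le\epsilon$ for all large $j$. By Fatou's lemma and Theorem 1, such points have Gaussian measure at most $125\lambda(T)\epsilon$. This proves the upper bound.

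Conversely, let $M$ be a finite maximum with gradients in $T$. At almost every level $t$, its density is the sum of the Gaussian areas of the facets of $\{M\le t\}$. The outward prisms over these facets are disjoint up to null sets, so the surface area is at least this sum. Theorem 1 gives $\Gamma(T)\ge\lambda(T)/8$.

**Upper bound in (7).** We may take $T$ inside a union of $C$ subspaces of dimension at most $m$. On the sphere $S^{m-1}$, the energy $\iint e^{\beta\langle x,y\rangle}d\nu\,d\nu$ is convex in $\nu$ and invariant under rotations. It is therefore minimized by the uniform measure. The minimum is

$$\mathcal E_m(\beta)=\sum_{i\ge0}\frac{(\beta^2/2)^i}{i!\,m(m+2)\cdots(m+2i-2)}\ge\Big(\frac{\beta^2}{2j(m+2j)}\Big)^j\quad\text{for every }j\ge1.$$

Given a probability vector on a finite subset of $T$, assign each point to one subspace containing it. Drop the positive terms between different subspaces. The squared masses of the $C$ groups sum to at least $1/C$, so $\mathcal E(\beta)\ge\mathcal E_m(\beta)/C$. Taking $\beta=\lambda^2$ and $j=\lceil\log2C\rceil$ gives

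$$\lambda(T)^4\le2e\,j\,(m+2j),\tag{16}$$

which proves (7).

**Sharpness.** Take $C$ orthogonal coordinate blocks of size $m$. Let $T$ contain the vectors $\{\pm m^{-1/2}\}^m$ in each block. The uniform measure on $T$ has energy

$$1+\frac{\cosh^m(\beta/m)-1}{C}\le1+\frac{\min\{e^\beta,e^{\beta^2/2m}\}-1}{C}.$$

Hence $\lambda(T)^2\ge\max\{\log(C+1),\sqrt{2m\log(C+1)}\}$. A polyhedron with normals in $T$ is an intersection of $C$ convex sets, one for each block. So (7) is attained. $\square$

### B.2 Proof of Proposition 1

Capacity scales as $1/\sigma$, so it suffices to compute it for $\sigma=1$. The diagonal terms in (1) give $\mathcal E(\beta)\ge e^\beta/n$, and hence $\lambda^2\le\log2n$. Inequality (16) with a single subspace gives $\lambda=O(d_k^{1/4})$.

For the converse, draw the keys independently and uniformly from $\{\pm d_k^{-1/2}\}^{d_k}$. The expected energy of the uniform probability vector is at most $e^\beta/n+e^{\beta^2/2d_k}$. This is at most $2$ when $\beta=\min\{\log(n/2),\sqrt{d_k/2}\}$, so some keys have $\lambda^2\ge\beta$.

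The largest capacity is therefore $\asymp\Lambda$, and Theorem 1 gives all the claims. $\square$
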